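# Exponential Lower Bounds for Scale-Invariant Adaptive Estimation of the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Neyman allocation adjusts the treatment probability during an experiment to reduce the variance of the estimated Average Treatment Effect (ATE). For i.i.d. outcomes, the ClipSMT design of Neopane, Ramdas and Singh has three useful properties. Its Neyman regret is logarithmic in the horizon $T$, it is polynomial in the problem parameters, and its allocations do not depend on the unit of measurement. We prove that for arbitrary bounded outcomes a design can have any two of these properties, but not all three.

The trade-off is sharp. We identify the smallest possible coefficient of $\log T$. A scale-invariant design that comes within $\lambda$ of it has linear regret until $T=\exp\big((1-o(1))/(\lambda\epsilon^2)\big)$ on a noiseless instance with Neyman allocation $\epsilon$. A new design attains this exponent, including its constant. We also find the exact frontier of polynomial guarantees. Finally, under a fourth-moment condition, we show that near-optimal regret forces exponential dependence on every design that does not know the horizon.

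## 1 Introduction

The precision of a randomized trial depends on how its units are divided between treatment and control. The best division, the Neyman allocation, depends on the outcomes and is unknown when the trial begins. An adaptive design learns it along the way. The cost of learning is measured by the Neyman regret, a rescaled excess variance of the ATE estimate.

Finite sample guarantees exist in two settings. In the *fixed-design* setting, the potential outcomes are an arbitrary sequence, and the ClipOGD design of Dai et al. (2023) has regret $T^{1/2+o(1)}$. In the *superpopulation* setting, they are i.i.d. There, Neopane et al. (2024) show that ClipSMT improves on this bound in two ways: the regret is logarithmic in $T$, and its dependence on the problem parameters is polynomial rather than exponential. They suggest that the first improvement comes from the change of setting. They leave open whether the exponential dependence is an artifact of the earlier analysis.

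ClipSMT has a third property that has received less attention. It uses only ratios of empirical moments, so it runs the same experiment whether outcomes are recorded in dollars or in cents. We call such a design *scale invariant*. This matters in practice, since an experimenter who does not know the ratio of two second moments often does not know their size either.

In this paper, we determine how far these three properties extend beyond i.i.d. outcomes. If the range of the outcomes is known, then the i.i.d. assumption is unnecessary. Logarithmic regret with polynomial dependence is attainable on every sequence. At Neyman allocation $p$, the optimal worst-case coefficient of $\log T$ is the same in both settings:

$$\kappa(p)=\frac14\left(\frac{1-p}{p^2}+\frac{p}{(1-p)^2}\right).$$

For scale-invariant designs, the two settings are exponentially far apart. Suppose that such a design has a fixed-design coefficient of at most $\kappa(p)+\lambda$ at even one allocation $p$. We show that it needs $\exp\big((1-o(1))/(\lambda\epsilon^2)\big)$ rounds to learn an allocation $\epsilon$, even from noiseless data. If instead we require parameter dependence of polynomial degree $\alpha$, the best rate is exactly $T^{2/(\alpha+3)}$. One algorithm, run with different clipping sequences, matches each of our lower bounds.

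## 2 Related Works

Variance-minimizing allocation goes back to Neyman (1934). Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024) give adaptive designs with asymptotic guarantees. Neopane et al. (2024, 2025) prove high-probability logarithmic regret bounds for i.i.d. outcomes. Li et al. (2024) prove a lower bound of constant order in that setting.

For fixed outcomes with bounded fourth moments, Dai et al. (2023) obtain regret $T^{1/2+o(1)}$. Chen et al. (2025) obtain matching $\sqrt T$ bounds for a regression-adjusted estimator at a given horizon. The closest upper bound to ours is due to Noarov et al. (2025). They obtain nearly logarithmic regret for bounded outcomes, given a known lower bound on the magnitude of every unit's outcome pair. Zhou et al. (2027) give a private version under the same assumption. In both bounds, making the dependence on $T$ polylogarithmic makes the dependence on the parameters exponential. We are not aware of an earlier lower bound for such a trade-off in this problem.

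Our constructions borrow an idea from unconstrained online learning. Cutkosky and Boahen (2016, 2017) draw a learner far from the origin and then present a gradient of unprecedented size. See also Mhammedi and Koolen (2020), and Hadiji and Stoltz (2023) on bandits with an unknown range. In our problem the large outcomes can also be hidden in an arm that is rarely observed, and this determines the exponents.

Our algorithm builds on the tracking of inverse-probability-weighted second moments by Borsos et al. (2018), who obtain $\tilde O(T^{2/3})$ regret for importance sampling. Its running maximum and expanding constraint resemble those of Cutkosky (2019). Summing the van Trees inequality (Gill and Levit, 1995) over rounds, as we do in Lemma 3, is a standard route to logarithmic lower bounds (e.g., Broder and Rusmevichientong, 2012).

## 3 Preliminaries

**Problem Setup.** A *table* $y=(y_t(0),y_t(1))_{t\le T}$ of nonnegative potential outcomes is fixed in advance. In round $t$, the design chooses $\pi_t\in(0,1)$ from its past observations and, possibly, an independent random seed. It draws $A_t\sim\mathrm{Bernoulli}(\pi_t)$ and observes $Y_t=y_t(A_t)$. We write $P_t$ for the probability of the arm that was drawn.

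A design may depend on $T$, and it is *anytime* if it does not. It is *scale invariant* if multiplying all observed outcomes by the same positive number leaves its allocations unchanged.

**The Neyman Regret.** The adaptive Horvitz–Thompson estimator is $T^{-1}\sum_t(2A_t-1)Y_t/P_t$. Define

$$f_t(p)=\frac{y_t(1)^2}{p}+\frac{y_t(0)^2}{1-p},\qquad R_T(y,p)=\mathbb E\sum_{t=1}^T f_t(\pi_t)-\sum_{t=1}^T f_t(p).$$

Let $m_a^2=T^{-1}\sum_t y_t(a)^2$, which we assume is positive for both arms. The Neyman allocation $\pi^*=m_1/(m_0+m_1)$ minimizes $\sum_t f_t$, and the expected Neyman regret is $R_T(y)=R_T(y,\pi^*)$. It equals $T^2$ times the excess variance of the estimator over the best fixed allocation (Dai et al., 2023).

In the superpopulation setting, the rows of $y$ are i.i.d., and $m_a$ and $\pi^*$ are defined from the population moments. The expected regret is then the average of $R_T(y,\pi^*)$ over $y$.

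**Classes of Outcomes.** Let $\mathcal Y_T(m)$ contain the tables with entries in $[0,1]$ and $m_0,m_1\ge m$. Let $\mathcal Q_T(m)$ contain those with $T^{-1}\sum_t y_t(a)^4\le1$ and $m_a\ge m$ for both arms, as in Dai et al. (2023). The design is never told $m$. Its *leading constant* at $p$ is

$$\Lambda(p)=\lim_{\iota\downarrow0}\ \sup_{m>0}\ \limsup_{T\to\infty}\ \sup\left\{\frac{R_T(y)}{\log T}:\ y\in\mathcal Y_T(m),\ |\pi^*-p|\le\iota\right\}.$$

**The Flat Table.** For $\epsilon\in(0,1/2)$, let $z^\epsilon$ be the table with $y_t(1)=\epsilon$ and $y_t(0)=1-\epsilon$ in every round. It belongs to $\mathcal Y_T(\epsilon)$ and has $\pi^*=\epsilon$. It is also a superpopulation instance. Direct calculation gives

$$R_T(z^\epsilon)=\mathbb E\sum_{t=1}^T\frac{(\pi_t-\epsilon)^2}{\pi_t(1-\pi_t)}.\tag{1}$$

**Notation.** We write $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. Note that $\kappa(1/2)=1$, and that $\kappa(p)\le 1/(4p^2)$ for $p\le1/2$.

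## 4 Lower Bounds

We first describe the obstruction and then derive its consequences. All proofs for this section are in Appendix A.

### 4.1 Understanding the Cost of a Small Allocation

A design that has settled on the allocation $\epsilon$ waits about $1/\epsilon$ rounds between treated units. If the treatment outcomes rise to $1$ during such a wait, the design loses $1/\epsilon$ per round until it notices. Our first lemma makes this precise for an arbitrary design.

**Lemma 1.** *Let $0<\delta\le1/44$, $w=\lceil 1/(\delta\epsilon)\rceil$ and $n\ge w$. Suppose that a design, run on some table, satisfies*

$$\mathbb E\sum_{t\le n}\frac{(\pi_t-\epsilon)^2}{\pi_t}\le\delta^4\epsilon n.$$

*Then there is an integer $u\in[0,n-w]$ such that*

$$\mathbb E\sum_{t=u+1}^{u+w}\frac{\mathbb 1[A_{u+1}=\dots=A_{t-1}=0]}{\pi_t}\ \ge\ \frac{1-22\delta}{\epsilon^2}.$$

*The left side is unchanged if we alter the treatment outcomes in rounds $u+1,\dots,u+w$, or any outcomes in later rounds.*

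Ordinarily a design can afford this loss, because it has been outperforming the eventual Neyman allocation for a long time. That advantage is negligible if the early outcomes were very small, and a scale-invariant design cannot tell whether they were.

**Lemma 2.** *There is an absolute constant $c>0$ such that, for every scale-invariant design, every $\epsilon\le10^{-3}$ and every $T\ge100/\epsilon$,*

$$R_T(z^\epsilon)\ge c\,\epsilon T\qquad\text{or}\qquad\sup_{y\in\mathcal Y_T(1/2)}R_T(y)\ge\frac1{4\epsilon^2}.$$

For sharp constants, we also need this loss to add to the statistical cost of learning $\pi^*$.

**Lemma 3.** *Fix $p\in(0,1)$ and $\iota,\zeta>0$. There are $m>0$ and $T_0$ such that the following holds for every design and every $T\ge T_0$. Fix any $n_0\le T/2$ initial rows with entries in $[0,1]$ and sum of squares $\Sigma\le\sqrt T$. These rows extend to a table $y\in\mathcal Y_T(m)$ with $|\pi^*-p|\le\iota$ and*

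$$R_T(y)\ \ge\ \mathbb E\sum_{t\le n_0}f_t(\pi_t)-\frac{2\Sigma}{\min(p,1-p)}+(\kappa(p)-\zeta)\log T.$$

### 4.2 Lower Bounds on the Neyman Regret

Lemma 2 already shows that the three properties of ClipSMT are incompatible in the fixed-design setting.

**Theorem 4.1.** *Suppose that a scale-invariant design satisfies $R_T(y)\le F(m)G(T)$ for all $T\ge2$, $m\in(0,1/2]$ and $y\in\mathcal Y_T(m)$.*

*(a) If $G(T)=\log T$, then $F(m)\ge\exp(c/m^2)$ for some $c>0$ and all small $m$.*

*(b) If $F(m)=Cm^{-\alpha}$ with $\alpha>0$, and $G(T)=T^b$, then $b\ge 2/(\alpha+3)$.*

For example, linear dependence on $1/m$ forces $\sqrt T$ regret. Our main result identifies the constant in the exponent.

**Theorem 4.2.** *Fix $p\in(0,1)$.*

*(a) Every design has $\Lambda(p)\ge\kappa(p)$.*

*(b) Suppose that a scale-invariant design has $\Lambda(p)\le\kappa(p)+\lambda$, and let $\beta>0$ satisfy $\beta\lambda<1$. Then there is $c>0$ such that, for all small $\epsilon$,*

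$$R_T(z^\epsilon)\ge c\,\epsilon T\qquad\text{whenever}\qquad\epsilon^{-3}\le T\le\exp(\beta/\epsilon^2).$$

We make three remarks. First, part (a) is proved with i.i.d. Bernoulli outcomes, so the same coefficient is needed in the worst case over superpopulation instances with allocation near $p$. Second, the assumption in part (b) is only asymptotic, and it may concern only nearly balanced tables. Third, invariance is used only through the identity $R_T(z^\epsilon)=T^2R_T(z^\epsilon/T)$. The same arguments therefore apply to any design whose guarantee scales with the square of the largest outcome.

Under a fourth-moment condition, an unknown horizon has the same effect as an unknown scale, because longer tables may contain larger entries. The next theorem does not assume invariance.

**Theorem 4.3.** *Let $k\ge0$. Suppose that an anytime design satisfies $R_T(y)\le F(m)\sqrt T\,(\log eT)^k$ for all $T$, $m\in(0,1/2]$ and $y\in\mathcal Q_T(m)$, where $F$ is finite. Then $k>0$, and $F(m)\ge\exp(c\,m^{-3/(2k)})$ for some $c>0$ and all small $m$.*

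In particular, no anytime design has $O(\sqrt T)$ regret on every class $\mathcal Q_T(m)$.

## 5 Algorithm

We now give a design that matches these lower bounds. It treats the arms symmetrically, so we state its guarantees for $p,\pi^*\le1/2$.

### 5.1 The FadeSMT Algorithm

Fading Second Moment Tracking (FadeSMT) keeps an inverse-probability-weighted sum of squares $U_a$ for each arm, and allocates in proportion to $\sqrt{U_a}$. Before each round, it raises the smaller sum until an outcome of familiar size cannot move the allocation much. After each observation, it shrinks both sums slightly. The shrinkage produces a negative regret term, which pays for rounds spent far from the comparator.

> **Algorithm 1: FadeSMT**
>
> **Input:** $\gamma\in(0,1/10]$, an initial scale $S_0\ge0$, and a nonincreasing clipping sequence $c_t\in[0,1/2]$.
>
> Set $K=\gamma^{-4}$, $\rho_t=c_t/(1-c_t)$, $U_0=U_1=0$ and $S=S_0$. In each round $t$:
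>
> 1. *Top up.* Simultaneously for $a=0,1$, set $U_a\leftarrow\max\{U_a,\ KS,\ (K^2S^2U_{1-a})^{1/3},\ \rho_t^2U_{1-a}\}$.
> 2. Play $\pi_t=\sqrt{U_1}/(\sqrt{U_0}+\sqrt{U_1})$, or $\pi_t=1/2$ if $S=0$. Observe $A_t$ and $Y_t$.
> 3. If $S>0$, let $s_t=\frac12\log\big(1+Y_t^2/(P_tU_{A_t})\big)$. Add $Y_t^2/P_t$ to $U_{A_t}$, and then multiply both sums by $e^{-\gamma s_t}$.
> 4. Set $S\leftarrow\max(S,Y_t^2)$.

FadeSMT is anytime, and it is scale invariant when $S_0=0$.

### 5.2 Bounding the Neyman Regret

**Theorem 5.1.** *Let $B^2=\max\{S_0,\max_{t,a}y_t(a)^2\}$. For every table and every $p\in(0,1/2]$, FadeSMT satisfies*

$$R_T(y,p)\le B^2\left[(1+7\gamma)\kappa(p)\log T+\frac{3}{\gamma^4p^2}+\frac4p\sum_{t\le T:\,c_t>p}c_t^2\right]+J.$$

*Here $J=0$ if $S_0=B^2$. In general, reading $1/0$ as $\infty$,*

$$J\le\min\left\{\frac{B^2}{(1-\gamma)c_T^2},\ \frac{3B^8}{S_0^3p^2}\right\}.$$

The term $J$ is the cost of outcomes much larger than any seen before. Its first bound matches the loss in Lemma 1. Different clipping sequences now give the following guarantees.

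**Corollary 5.2.** *In parts (a), (b), (c) and (e), outcomes lie in $[0,1]$. In parts (b) to (e), we take $S_0=0$, so the design is scale invariant.*

*(a) (Known range.) With $S_0=1$ and $c_t=0$,*
$$R_T(y)\le(1+7\gamma)\kappa(\pi^*)\log T+3\gamma^{-4}(\pi^*)^{-2}.$$

*(b) (Logarithmic regret.) Fix $p$, and fix $\beta,\lambda>0$ with $\beta\lambda>1$. There is a tuning with $\Lambda(p)\le\kappa(p)+\lambda$ such that, on every table,*
$$R_T(y)\le C(\pi^*)^{-2}\log T+C\exp\big(\beta/(\pi^*)^2\big).$$

*(c) (Polynomial dependence.) For each $\alpha>0$, there is a tuning with $R_T(y)\le C(\pi^*)^{-\alpha}\,T^{2/(\alpha+3)}$.*

*(d) (Fourth moments.) For each $k>0$, there is a tuning with $R_T(y)\le\exp(Cm^{-3/(2k)})\sqrt T(\log eT)^k$ on every class $\mathcal Q_T(m)$.*

*(e) (Superpopulation.) With $c_t=\frac12t^{-1/3}$, the expected regret on every i.i.d. instance with $m_0,m_1\ge m$ is at most*
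$$(1+7\gamma)\kappa(\pi^*)\log T+C\gamma^{-4}m^{-8}.$$

Both results are proved in Appendix B. Parts (a) and (b) show that the constant $\kappa$ and the threshold $\beta\lambda=1$ in Theorem 4.2 are exact. Since $\pi^*\ge m/2$, parts (b), (c) and (d) match Theorems 4.1 and 4.3. Part (e) shows that all three properties hold together, in expectation, for i.i.d. outcomes.

### 5.3 Comparisons with Prior Work

**Comparison with Neopane et al. (2024).** Their comparison with ClipOGD locates the benefit of i.i.d. outcomes in the dependence on $T$. For outcomes of known range, Theorem 4.2(a) and Corollary 5.2(a) show that there is no such benefit in the worst case at a given allocation. For scale-invariant designs, the benefit is real and exponentially large. In particular, no clipping sequence, and no scale-invariant change to the moment estimates, carries both of their improvements over to fixed outcomes.

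**Comparison with Dai et al. (2023).** ClipOGD uses the horizon and is not scale invariant, so our trade-off bounds do not apply to it. Its recommended tuning does have superpolynomial dependence, for a simpler reason. Its allocation never falls below $\frac12\exp(-\sqrt{(\log T)/5})$. By (1), its regret on $z^\epsilon$, for $\epsilon<1/4$, is therefore at least $\epsilon T/2$ whenever $\log T\le5\log^2(1/(4\epsilon))$.

**Comparison with Noarov et al. (2025).** They assume that outcomes are at most $C$, that $m_0,m_1\ge c$, and that $y_t(0)^2+y_t(1)^2\ge c^2$ in every round, with $c$ known. For a clipping sequence $1/h(t)$, their bound is $O\big(h(T)^5\log T+h^{-1}(1+C/c)^2\big)$. With $S_0=c^2$ and $c_t=0$, Theorem 5.1 gives $O(\log T)$ regret with polynomial dependence on $C/c$. It does not use the condition on individual rounds.

## 6 Conclusion

We have shown that logarithmic Neyman regret, polynomial parameter dependence and scale invariance are compatible for i.i.d. outcomes but not for fixed outcomes. We have also found the exact trade-off between the leading constant and the exponential term.

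Our results concern the expected regret of the Horvitz–Thompson estimator. The lower-order constants of FadeSMT are large, and we have not tested it empirically. Our hard tables also contain an abrupt change of scale. It would be useful to know how gradual that change must be before the exponential cost disappears, and what happens with regression adjustment.

## A Proofs of the Lower Bounds

### A.1 Preliminaries

Fix a scale-invariant design and a horizon $T$. Take $\delta$ and $w$ as in Lemma 1, and let $n=\lfloor T/2\rfloor$. Suppose that $n\ge w$ and

$$R_T(z^\epsilon)\le\delta^4\epsilon n.\tag{2}$$

The allocations have the same law on $z^\epsilon/T$ as on $z^\epsilon$. By (1), Lemma 1 applies to the run on $z^\epsilon/T$ and gives an integer $u$.

Take the first $u+w$ rows of $z^\epsilon/T$, and replace the treatment outcomes in the last $w$ of them by $1$. We call these rows the *hard prefix*. It has at most $T/2$ rows, and its sum of squares is $\Sigma\le w+1$. On every table of length $T$ that begins with it, Lemma 1 gives

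$$\mathbb E\sum_{t\le u+w}f_t(\pi_t)\ge(1-22\delta)\,\epsilon^{-2}.\tag{3}$$

### A.2 Proofs of the Theorems

*Proof of Theorem 4.1.* For (a), let $T=\lfloor\exp(1/(5F(1/2)\epsilon^2))\rfloor$ with $\epsilon$ small. The assumed guarantee excludes the second alternative of Lemma 2. Hence $F(\epsilon)\log T\ge c\epsilon T$, which proves the claim.

For (b), suppose that $b<2/(\alpha+3)$. By increasing $b$ if necessary, we may assume that $b>0$. Let $\epsilon=c'T^{-b/2}$, where $1/(4c'^2)>2^\alpha C$. This again excludes the second alternative, so $c\epsilon T\le C\epsilon^{-\alpha}T^b$ for all large $T$. Comparing exponents gives $1-b/2\le\alpha b/2+b$, a contradiction. ∎

*Proof of Theorem 4.2.* Part (a) is Lemma 3 with $n_0=0$.

For (b), choose $\delta\le1/44$ and $\zeta>0$ with $(1-23\delta)/\beta\ge\lambda+3\zeta$. Choose $\iota$ so that the limit superior in the definition of $\Lambda(p)$ is at most $\kappa(p)+\lambda+\zeta$ for every $m$. Take $m$ from Lemma 3.

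Suppose that (2) holds along a sequence of pairs $(\epsilon,T)$ with $\epsilon\to0$ and $\epsilon^{-3}\le T\le e^{\beta/\epsilon^2}$. Since $w=O(1/\epsilon)$, eventually $w\le\lfloor T/2\rfloor$ and $\Sigma\le\sqrt T$. Apply Lemma 3 to the hard prefix. By (3), we obtain tables $y\in\mathcal Y_T(m)$ with $|\pi^*-p|\le\iota$ such that, eventually,

$$R_T(y)\ge\frac{1-22\delta}{\epsilon^2}-O(1/\epsilon)+(\kappa(p)-\zeta)\log T\ge(\kappa(p)+\lambda+2\zeta)\log T.$$

The last step uses $\epsilon^{-2}\ge(\log T)/\beta$. This contradicts the choice of $\iota$. So, for small $\epsilon$, (2) fails throughout the stated range of $T$, and we may take $c=\delta^4/3$. ∎

*Proof of Theorem 4.3.* We may assume that $F\ge1$. Let $\delta=1/44$ and $\epsilon\le10^{-3}$, so that $2w\le90/\epsilon$. Set $n=\lceil C_k(F(\epsilon)/\epsilon)^3\rceil$. If $C_k$ is large enough in terms of $k$, then $n\ge w$ and

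$$R_n(z^\epsilon)\le F(\epsilon)\sqrt n\,(\log en)^k\le\delta^4\epsilon n.$$

Lemma 1 gives an integer $u$. Because the design is anytime, the conclusion of the lemma also holds at the horizon $T=n^2$.

Let $H=(T/(2w))^{1/4}$. Take the first $u+w$ rows of $z^\epsilon$, and replace the last $w$ treatment outcomes by $H$. Set all later entries equal to $1/2$. Both fourth moments are at most $1$, and $m_0,m_1\ge1/4$, so this table lies in $\mathcal Q_T(1/4)$.

Compare with $p=1/2$, which minimizes $f_t$ in each of the later rounds. Since $H^2\ge n\sqrt\epsilon/10$,

$$R_T(y)\ge\frac{H^2}{2\epsilon^2}-2wH^2-2n\ge\frac{H^2}{4\epsilon^2}-2n\ge\sqrt T\left(\frac{\epsilon^{-3/2}}{40}-2\right).$$

Therefore $\epsilon^{-3/2}/40-2\le F(1/4)(1+2\log n)^k$. For $k=0$, this fails when $\epsilon$ is small. For $k>0$, it gives $\log n\ge c\epsilon^{-3/(2k)}$, and the claim follows from the definition of $n$. ∎

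### A.3 Proofs of the Lemmas

*Proof of Lemma 1.* The first $n$ rounds contain at least $n/(2w)$ disjoint windows of length $w$. One of them, say $\{u+1,\dots,u+w\}$, satisfies $\mathbb E\sum(\pi_t-\epsilon)^2/\pi_t\le2\delta^4\epsilon w$. All sums below are over this window.

If $\pi-\epsilon>\delta^2\epsilon$, then $(\pi-\epsilon)/\pi\ge\delta^2/2$. So for every $\pi\in(0,1)$,

$$(\pi-\epsilon)_+\le\delta^2\epsilon+\frac2{\delta^2}\cdot\frac{(\pi-\epsilon)^2}{\pi}.$$

It follows that $\mathbb E\sum(\pi_t-\epsilon)_+\le5\delta^2\epsilon w\le10\delta$.

Let $I_t$ be the indicator in the lemma. Put $M=\mathbb E\sum I_t$ and $q=\mathbb E\sum I_t\pi_t$. Then $q$ is the probability that some unit in the window is treated. We have

$$q\le\epsilon M+10\delta\qquad\text{and}\qquad1-q\le M/w\le\delta\epsilon M.$$

Adding these gives $\epsilon M\ge(1-10\delta)/(1+\delta)$. By Cauchy–Schwarz,

$$\mathbb E\sum I_t/\pi_t\ge M^2/q\ge M^2\ge(1-22\delta)\,\epsilon^{-2}.$$

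For the last claim, run the design on the original and altered tables with the same randomness. As long as $I_t=1$, no altered entry has been observed before round $t$, so the allocations agree. ∎

*Proof of Lemma 2.* Let $\delta=1/44$, so that $w\le\lfloor T/2\rfloor$. If (2) fails, the first alternative holds with $c=\delta^4/3$. Otherwise, follow the hard prefix by rows equal to $(1,1)$. The resulting table lies in $\mathcal Y_T(1/2)$, and $p=1/2$ minimizes $f_t$ in each added row. By (3),

$$R_T(y)\ge R_T(y,1/2)\ge\frac1{2\epsilon^2}-2(w+1)\ge\frac1{4\epsilon^2}.\qquad∎$$

*Proof of Lemma 3.* We may assume that $\zeta<\kappa(p)$. Write $p_1=p$ and $p_0=1-p$, and fix a small $\xi>0$. In this proof, $o(1)$ denotes a term that vanishes when first $T\to\infty$ and then $\xi\to0$, uniformly over designs and initial rows.

*The random table.* Draw $\mu_0$ and $\mu_1$ independently. Give $\mu_a$ a squared-cosine density on the interval with endpoints $(1\pm\xi)\xi p_a^2$. This density vanishes at the endpoints and has finite Fisher information $\mathcal I_a$. Fill the remaining entries of arm $a$ with independent $\mathrm{Bernoulli}(\mu_a)$ variables. Define

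$$\psi=\frac{\sqrt{\mu_1}}{\sqrt{\mu_0}+\sqrt{\mu_1}},\qquad g(q)=\frac{\mu_1}q+\frac{\mu_0}{1-q}.$$

Then $\psi=p+o(1)$. We take $\xi$ small enough that $|\psi-p|\le\frac12\min(\iota,p_0,p_1)$. Direct calculation gives

$$g(q)-g(\psi)=(\sqrt{\mu_0}+\sqrt{\mu_1})^2\,\frac{(q-\psi)^2}{q(1-q)}.$$

*Truncation.* Obtain $\bar f_t\le f_t$ and $\bar g\le g$ by capping both $1/q$ and $1/(1-q)$ at $T$. Let $\tilde q$ be the projection of $q$ onto the interval of possible values of $\psi$. For large $T$ and every $q\in(0,1)$,

$$\bar g(q)-g(\psi)\ge\max\left\{\xi(q-\psi)^2,\ (1-o(1))\frac{\xi}{p_0p_1}(\tilde q-\psi)^2\right\}.\tag{4}$$

Indeed, if neither cap is active, then $\bar g(q)=g(q)\ge g(\tilde q)$, and we use the identity above. Otherwise, $\bar g(q)\ge T\min_a\mu_a$, which is large enough.

Let $Z$ be the conditional expectation of $\sum_{t>n_0}(\bar f_t(\pi_t)-f_t(\psi))$ given $(y,\mu)$. Given $\mu$, row $t$ is independent of $\pi_t$. Hence

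$$\mathbb EZ=\sum_{t>n_0}\mathbb E[\bar g(\pi_t)-g(\psi)].$$

We claim that $\mathbb EZ\ge(\kappa(p)-o(1))\log T$. In proving this, we may assume that $\mathbb EZ\le\kappa(p)\log T$.

*The information bound.* Let $N_j(a)$ count the draws of arm $a$ in rounds $n_0+1,\dots,n_0+j$. By (4), $\sum_{t>n_0}\mathbb E(\pi_t-\psi)^2\le\kappa(p)(\log T)/\xi$. Cauchy–Schwarz then gives

$$\mathbb EN_j(a)=(p_a+o(1))\,j\qquad\text{uniformly for }\log^2T\le j\le T/2-1.$$

Let $\mathcal S_a$ be the derivative in $\mu_a$ of the joint log-density of $\mu$ and the history through round $n_0+j$. It is the sum of a prior score and a likelihood score. The two prior scores are independent and centered. Given $\mu$, the two likelihood scores are centered martingales whose increments are never both nonzero. Therefore

$$\mathbb E[\mathcal S_0\mathcal S_1]=0,\qquad\mathbb E\mathcal S_a^2=\mathcal I_a+\mathbb E\frac{N_j(a)}{\mu_a(1-\mu_a)}=(1+o(1))\frac{j}{\xi p_a}.$$

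Let $t=n_0+j+1$. Integration by parts gives $\mathbb E[(\tilde\pi_t-\psi)\mathcal S_a]=\mathbb E[\partial\psi/\partial\mu_a]$. This derivative has constant sign, and its magnitude is

$$\frac{\psi(1-\psi)}{2\mu_a}=(1+o(1))\frac{p_0p_1}{2\xi p_a^2}.$$

Bessel's inequality now gives the van Trees bound

$$\mathbb E(\tilde\pi_t-\psi)^2\ge\sum_a\frac{(\mathbb E[\partial\psi/\partial\mu_a])^2}{\mathbb E\mathcal S_a^2}\ge(1-o(1))\frac{p_0^2p_1^2}{4\xi j}\left(\frac1{p_0^3}+\frac1{p_1^3}\right).$$

By (4), round $t$ contributes at least $(\kappa(p)-o(1))/j$ to $\mathbb EZ$, and no round contributes a negative amount. Summing over $j$ proves the claim.

*Choosing one table.* Fix $\xi$ so that $\mathbb EZ\ge(\kappa(p)-\zeta/2)\log T$ for large $T$. Let $m=\frac12\sqrt\xi\min(p_0,p_1)$. At least $T/2$ rows are random, and $\Sigma\le\sqrt T$. So, by Hoeffding's inequality, the event that $y\in\mathcal Y_T(m)$ and $|\pi^*-p|\le\iota$ fails with probability at most $4e^{-cT}$ for large $T$.

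Since $Z\le2T^2$, some pair $(y,\mu)$ in this event has $Z\ge(\kappa(p)-\zeta)\log T$. The lemma follows from $R_T(y)\ge R_T(y,\psi)$ and $\sum_{t\le n_0}f_t(\psi)\le2\Sigma/\min(p_0,p_1)$. ∎

## B Analysis of FadeSMT

### B.1 Preliminaries

Fix $p\le1/2$, and let $r=p/(1-p)$ and $\vartheta=\log r$. We describe the state of the algorithm by

$$\Phi=2\sqrt{U_0U_1},\qquad\theta=\tfrac12\log(U_1/U_0),$$

with $\theta=0$ when both sums vanish. Thus $\theta$ is the log-odds of the allocation. Our potential is

$$D=U_1/r+rU_0-\Phi=\Phi\big(\cosh(\theta-\vartheta)-1\big).$$

It is nonnegative and initially zero. Let $\Phi_t$, $\theta_t$ and $S_t$ denote the values just after step 1 of round $t$.

Step 1 is the endpoint of a continuous process. Raise the smaller sum, or both sums together once they are equal, until

$$\Phi e^{-2|\theta|}\ge2KS\qquad\text{and}\qquad e^{-|\theta|}\ge\rho_t.\tag{5}$$

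To see this, note that for sums $0<u\le v$, these conditions read $u^3\ge K^2S^2v$ and $u\ge\rho_t^2v$. If $v<KS$, both sums end at $KS$. Otherwise only $u$ changes. The second condition gives $P_t\ge c_t$.

Step 3 moves $\theta$ by $\sigma_ts_t$, where $\sigma_t=2A_t-1$, and multiplies $\Phi$ by $e^{(1-\gamma)s_t}$. In particular, $\Phi$ never decreases.

Define $\hat\ell_t(x)=(Y_t^2/P_t)e^{-\sigma_tx}$ and $L_t=\hat\ell_t(\theta_t)$. Let $h_1(x)=e^{-x}+e^{-2x}$ and $h_0(x)=e^x+e^{2x}$. Then $h_0(\vartheta)+h_1(\vartheta)=4\kappa(p)\le p^{-2}$. Using (5) for the last inequality,

$$L_t=Y_t^2h_{A_t}(\theta_t)\le Y_t^2\min\{P_t^{-2},\,2e^{2|\theta_t|}\},\qquad\frac{L_t}{\Phi_t}\le\gamma^4\frac{Y_t^2}{S_t}\quad\text{if }S_t>0.\tag{6}$$

If $x$ is the log-odds of a predictable allocation $q$, the conditional mean of $\hat\ell_t(x)$ is $f_t(q)-y_t(0)^2-y_t(1)^2$. Let $\Delta_t$ be $L_t-\hat\ell_t(\vartheta)$ plus the change in $D$ during step 3 of round $t$. Let $\Gamma$ be the total change in $D$ during top-ups. Telescoping $D$ gives

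$$R_T(y,p)=\mathbb E\sum_t\big(L_t-\hat\ell_t(\vartheta)\big)\le\mathbb E\Gamma+\mathbb E\sum_t\Delta_t.\tag{7}$$

Call round $t$ a *surprise* if $\gamma Y_t^2>S_t$, and *ordinary* otherwise. Let $J$ be the expected sum of $\Delta_t$ over surprises. Finally, let $Q=\big(\sum_{t,a}y_t(a)^4\big)^{1/2}$.

### B.2 Bounding the Neyman Regret (Theorem 5.1)

In (7), bound the top-ups by Lemma C.2 and the ordinary rounds by Lemma C.3(a). This gives the displayed regret bound. If $S_0=B^2$, there are no surprises. The two general bounds on $J$ are parts (a) and (b) of Lemma C.4. ∎

### B.3 Choosing the Clipping Sequence (Corollary 5.2)

**(a)** Apply Theorem 5.1 with $p=\pi^*$.

**(b)** Choose $\beta'\in(1/\lambda,\beta)$. Let $c_t=\min\{1/2,\sqrt{\beta'/\log t}\}$, with $c_1=1/2$. Then $c_T^{-2}\le4+(\log T)/\beta'$, and at most $\exp(\beta'/(\pi^*)^2)$ rounds have $c_t>\pi^*$. Theorem 5.1 gives

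$$R_T(y)\le\left[(1+7\gamma)\kappa(\pi^*)+\frac1{(1-\gamma)\beta'}\right]\log T+C\exp\big(\beta/(\pi^*)^2\big).$$

Choose $\gamma$ so that $7\gamma\kappa(p)+1/((1-\gamma)\beta')\le\lambda$. The bound on $\Lambda(p)$ follows from the continuity and symmetry of $\kappa$.

**(c)** Let $b=2/(\alpha+3)$, $c_t=\frac12t^{-b/2}$ and $\gamma=1/10$. Use the comparator $p=\max(\pi^*,c_T)$. If $p>\pi^*$, then

$$\sum_t\big(f_t(p)-f_t(\pi^*)\big)\le2c_TT=T^{b+\alpha b/2}\le(\pi^*)^{-\alpha}T^b.$$

Only rounds with $t<(2p)^{-2/b}$ enter the sum in Theorem 5.1, so the clipping term is at most $3p^{-\alpha-2}$. Hence

$$R_T(y,p)\le C\big(p^{-2}\log eT+p^{-\alpha-2}+T^b\big).$$

Since $p\ge\frac12T^{-b/2}$ and $\alpha>0$, each term is at most $Cp^{-\alpha}T^b$.

**(d)** Let $\gamma=1/10$ and $c_t=\frac12(\log et)^{-2k/3}$, and take $p=\pi^*\ge m/2$. The number $\tau$ of rounds with $c_t>p$ is at most $\exp(m^{-3/(2k)})$. We have $B^2\le Q$, and Cauchy–Schwarz gives $\sum_{t:c_t>p}y_t(0)^2\le Q\sqrt\tau$. Substituting Lemmas C.2, C.3(b) and C.4(c) into (7) gives

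$$R_T(y)\le CQ\big(p^{-2}+\sqrt\tau/p+c_T^{-3/2}\big).$$

The claim follows because $Q\le\sqrt{2T}$.

**(e)** Apply Theorem 5.1 conditionally on the table, with $p$ equal to the population allocation. The clipping term is at most $2/p^2$. It remains to bound the average of $J$.

Put $S_*=m^2/2$. For either arm, $m^2\le\mathbb E\,y_t(a)^2\le S_*+\mathbb P(y_t(a)^2\ge S_*)$. So in each round, $Y_t^2\ge S_*$ with conditional probability at least $S_*$. Let $N$ be the first such round, or $T$ if there is none. Then $\mathbb EN\le1/S_*$.

By Lemma C.4(a), the surprises through round $N$ contribute at most $5N^{2/3}$. By Lemma C.4(b), the later ones contribute at most $3/(S_*^3p^2)$. Since $p\ge m/2$, the expected total is at most $Cm^{-8}$. ∎

## C Supporting Lemmas

**Lemma C.1 (One update).** *In every round, $\Delta_t\le L_t$. If $S_t>0$, let $d_t=\theta_t+\sigma_ts_t-\vartheta$. Then $e^{2s_t}=1+2L_t/\Phi_t$, and*

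$$\Delta_t\le s_t\left[\frac{L_t}2-\gamma\Phi_t(\cosh d_t-1)\right].$$

*Proof.* If $S_t=0$, step 3 does nothing, so $\Delta_t\le L_t$. Now let $S_t>0$, and drop the subscript $t$. The formula for $e^{2s}$ follows from $U_Ae^{-\sigma\theta}=\Phi/2$.

Adding the observation changes $D$ by $\hat\ell(\vartheta)-\Phi(e^s-1)$. Its new value is $\Phi e^s(\cosh d-1)$. The shrinkage then removes a fraction $1-e^{-\gamma s}$ of this value. Therefore

$$\Delta=\big[L-\Phi(e^s-1)\big]-\big(e^s-e^{(1-\gamma)s}\big)\Phi(\cosh d-1).$$

Since $L=\Phi(e^{2s}-1)/2$, the bracket equals $L\tanh(s/2)$, which is at most $L\min(1,s/2)$. Also, $e^s-e^{(1-\gamma)s}\ge\gamma s$. ∎

**Lemma C.2 (Top-ups).** *We have*

$$\mathbb E\Gamma\le\frac{2KB^2}{p^2}+\frac4p\sum_{t\le T:\,c_t>p}c_t^2\,y_t(0)^2.$$

*Proof.* Along the continuous top-up there are three cases:

- If $U_1$ alone is raised, then $\theta\le0$ and $dD=(e^\theta/r-1)\,d\Phi$.
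- If $U_0$ alone is raised, then $\theta\ge0$ and $dD=(re^{-\theta}-1)\,d\Phi\le0$.
- If both are raised, then $\theta=0$ and $dD=(\cosh\vartheta-1)\,d\Phi$.

In each case, $dD\le(e^{-|\theta|}/r-1)\,d\Phi$.

While the first condition in (5) fails, $e^{-|\theta|}\le\sqrt{2KB^2/\Phi}$. Since $\Phi$ never decreases, these portions of all the top-ups together contribute at most

$$\int_0^\infty\left(\sqrt{\frac{2KB^2}{r^2\Phi}}-1\right)_+d\Phi=\frac{2KB^2}{r^2}\le\frac{2KB^2}{p^2}.$$

Now consider the portion of the top-up in round $t+1$ during which only the second condition fails. Here $D$ can increase only if $U_1$ alone is raised and $\rho_{t+1}>r$, which implies $c_t>p$. The increase is at most $(\rho_{t+1}^2U_0-U_1)_+/r$, evaluated at the start of the round.

After the previous top-up, $U_1\ge\rho_t^2U_0\ge\rho_{t+1}^2U_0$. Step 3 then added $(1-A_t)Y_t^2/P_t$ at most to $U_0$, and shrank both sums by a common factor. So the increase is at most $\rho_{t+1}^2(1-A_t)Y_t^2/(rP_t)$. Its expectation is at most $4c_t^2y_t(0)^2/p$. ∎

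**Lemma C.3 (Ordinary rounds).** *The expected sum of $\Delta_t$ over ordinary rounds is at most each of the following:*

*(a) $B^2\big[(1+7\gamma)\kappa(p)\log T+K/p^2\big]$;*

*(b) $3Q/p^2$.*

*Proof.* An ordinary round with $S_t=0$ has $Y_t=0$ and $\Delta_t=0$. In any other ordinary round, (6) and Lemma C.1 give

$$s_t\le\frac{L_t}{\Phi_t}\le\gamma^3,\qquad\Delta_t\le\frac{s_t}2\big(L_t-\gamma\Phi_td_t^2\big)\le\frac{\gamma s_t\Phi_t}2\big(\gamma^2-d_t^2\big).$$

So only rounds with $|d_t|<\gamma$ can contribute a positive amount. Call these rounds *near*. In a near round, step 3 starts and ends with $\theta$ in $W=[\vartheta-2\gamma,\vartheta+2\gamma]$. Hence

$$\Delta_t\le s_tL_t/2\qquad\text{and}\qquad L_t\le e^{4\gamma}Y_t^2h_{A_t}(\vartheta).\tag{8}$$

For any level $\phi>0$, the near rounds with $\Phi_t<\phi$ contribute at most $\phi$. Indeed, each has $\Delta_t\le\gamma^3s_t\Phi_t/2$, while its step 3 increases $\Phi$ by at least $(1-\gamma)s_t\Phi_t$ and ends below $2\phi$.

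For (a), take $\phi=B^2$, and follow $\theta$ from the first round with $\Phi_t\ge B^2$. A move of size $x$, in step 1 or step 3, increases $\log\Phi$ by at least $(1-\gamma)x$. The total variation of $\theta$ is therefore at most

$$V=\frac{\big(\log(\Phi_{\rm end}/B^2)\big)_+}{1-\gamma},$$

where $\Phi_{\rm end}$ is the final value of $\Phi$.

Project the path of $\theta$ onto $W$. The upward and downward variations of the projected path sum to at most $V$, and they differ by at most $4\gamma$. So, for either arm, the sum of $s_t$ over the remaining near rounds that draw this arm is at most $V/2+2\gamma$. By (8), these rounds together contribute at most

$$\tfrac12e^{4\gamma}B^2\big(h_0(\vartheta)+h_1(\vartheta)\big)(V/2+2\gamma)=e^{4\gamma}B^2\kappa(p)(V+4\gamma).$$

A top-up raises the larger sum only as far as $KS$. Hence $\Phi_{\rm end}\le2\big(KB^2+\sum_tY_t^2/P_t\big)$, and $\mathbb E\Phi_{\rm end}\le B^2(2K+4T)$. Jensen's inequality gives

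$$(1-\gamma)\,\mathbb EV\le\log(1+2K+4T)\le\log T+\log(2K+5).$$

Part (a) now follows from $e^{4\gamma}/(1-\gamma)\le1+7\gamma$, $\kappa(p)\le1/(4p^2)$ and $K\ge10^4$.

For (b), take $\phi=Q/p^2$. By (8), each near round with $\Phi_t\ge\phi$ has

$$\Delta_t\le\frac{L_t^2}{2\Phi_t}\le\frac{e^{8\gamma}Y_t^4}{2p^2Q}.$$

These terms sum to at most $2Q/p^2$. ∎

**Lemma C.4 (Surprises).**

*(a) On every sample path, the surprises through round $n$ contribute at most $B^2/((1-\gamma)c_n^2)$ to $\sum_t\Delta_t$.*

*(b) On every sample path, the surprises with $S_t\ge S_*>0$ contribute at most $3B^8/(S_*^3p^2)$.*

*(c) If $c_T>0$, then $J\le3Qc_T^{-3/2}$.*

*Proof.* From one surprise to the next, $Y_t^2$ grows by a factor greater than $1/\gamma$. So over any set of surprises,

$$\sum Y_t^2\le\frac{\max Y_t^2}{1-\gamma}.\tag{9}$$

Part (a) follows from (9) and $\Delta_t\le L_t\le Y_t^2/c_t^2$.

For (b), let $x=Y_t^2/S_t>10$, and suppose that $\Delta_t>0$. Lemma C.1 and (6) give

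$$e^{|d_t|}\le2\cosh d_t\le2+\gamma^3x\le x,\qquad e^{2s_t}\le1+2\gamma^4x\le x.$$

Since $|\theta_t|\le|\vartheta|+|d_t|+s_t$, it follows that $e^{2|\theta_t|}\le x^3/p^2$. Hence $\Delta_t\le L_t\le2Y_t^2(B^2/S_*)^3/p^2$. Summing with (9) proves (b).

For (c), let $X=\sum_tY_t^4/P_t$, so that $\mathbb EX=Q^2$. Group the surprises by the integer $i\ge0$ for which $P_t\in[2^ic_T,2^{i+1}c_T)$. In group $i$, we have $L_t\le Y_t^2/(2^ic_T)^2$ and $Y_t^2\le\sqrt{2^{i+1}c_TX}$. By (9), the total contribution is at most

$$\frac{\sqrt{2X}}{1-\gamma}\sum_{i\ge0}(2^ic_T)^{-3/2}\le3\sqrt X\,c_T^{-3/2}.$$

Finally, $\mathbb E\sqrt X\le Q$ by Jensen's inequality. ∎
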